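\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\RP{\mathbb{RP}}
\newcommand\Conf{\operatorname{Conf}}
\newcommand\tr{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title[Continuous measurements and Fourier ambiguities]{The exact number of continuous measurements that resolve the Fourier ambiguities of signals with full support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generic vector in $\C^{N+1}$ is determined up to global phase by its Fourier intensity function and one further real number. We find how many continuous real-valued measurements must be added when no exceptional signals are allowed. For the signals with full support that have the maximal number $2^N$ of ambiguities, the answer is the largest power of two not exceeding $N$. For all signals with full support it is $2\lfloor N/2\rfloor+1$, so the classical method of supplying the first half of the signal is optimal.

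The second result extends to complex signals in any dimension with a prescribed Newton polytope. For example, recovering every complex $n\times n$ image with non-zero corners ($n\geq2$) up to trivial ambiguities takes exactly $n^2-n-1$ additional continuous measurements, although a generic image needs none.
\end{abstract}

\maketitle

\section{Introduction}

Let $x\in\C^{N+1}$, $N\geq1$, be a signal with {\em full support}, meaning that $x[0]x[N]\neq0$, and write $\hat x(\omega)=\sum_{n=0}^N x[n]\omega^n$. In Fourier phase retrieval one is given the intensity function $A_x(\omega)=|\hat x(\omega)|^2$ on the unit circle and wishes to find $x$. The data do not see a global phase, so we work in the space $X$ of signals with full support modulo phase. Nor do they distinguish $x$ from its conjugate reflection $\dot x$, which is the remaining {\em trivial ambiguity}.

More generally, any root $\beta$ of $\hat x$ can be replaced by its reflection $1/\overline\beta$, and after rescaling $A_x$ is unchanged. In this way up to $2^N$ points of $X$ share an intensity function \cite{BP15}. The number is exactly $2^N$ when the roots and their reflections are $2N$ distinct numbers. We call such signals {\em unramified}. They form a dense open subset $X^\circ\subset X$.

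Edidin \cite{Edi} decomposed the incidence variety of pairs with equal intensity into components $I_0,\ldots,I_N$, indexed by the number of reflected roots. As an application he revisited a theorem of Beinert and Plonka: a generic signal is determined up to phase by $A_x$ and the single number $|x[N]|$ (see \cite[Corollary 4.4]{BP15} and \cite[Corollary 5.2]{Edi}). Other kinds of side information with this property are studied in \cite{BP18}. In these results the word ``generic'' excludes a set which depends on the measurement. We ask what it costs to have no exceptions, or none among the unramified signals.

\begin{Example}\label{ex.circle}
The signals $x_\theta=(-2e^{i\theta},3,2e^{-i\theta})$ are unramified, and
$$A_{x_\theta}(\omega)=-4e^{2i\theta}\omega^{-2}+17-4e^{-2i\theta}\omega^2 .$$
Thus $x_\theta$ and $x_{\theta+\pi}$ are distinct points of $X^\circ$ with the same intensity function. If $F$ is a continuous real function on $X^\circ$, then $F(x_\theta)-F(x_{\theta+\pi})$ takes opposite values at $0$ and $\pi$, so it vanishes somewhere. No single continuous measurement separates all of these pairs. Convolving with $(1,3)$ gives the same conclusion for $N=3$, with pairs that are not related by a trivial ambiguity.
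\end{Example}

For $W\subset X$, let $\mu(W)$ be the least $m$ for which there is a continuous map $F\colon W\to\R^m$ such that $x\mapsto(A_x,F(x))$ is injective on $W$. Define $\dot\mu(W)$ in the same way, but allowing $x$ and $\dot x$ to have the same data. Lower bounds on these numbers apply at once to linear samples, masked or short-time intensities, interference measurements and any other fixed continuous side information.

Our first result (Theorem \ref{thm.unramified}) is that for every $N\geq1$
$$\mu(X^\circ)=2^{\lfloor\log_2N\rfloor}.$$
If $N$ is not a power of two, then $\dot\mu(X^\circ)$ has the same value. So more than $N/2$ measurements are needed for recovery up to phase, even after all degenerate signals are discarded. The number is $512$ for every $N$ from $512$ to $1023$, and then it doubles. The lower bound comes from the monodromy of the single component $I_m$ with $m=2^{\lfloor\log_2N\rfloor}$. The upper bound is proved by obstruction theory and does not give explicit measurements.

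Next we admit all signals with full support. We prove (Corollary \ref{cor.oned}) that
$$\mu(X)=2\lfloor N/2\rfloor+1,\qquad\text{and}\qquad \dot\mu(X)=2\lceil N/2\rceil-1\quad\text{for }N\geq2 .$$
That the first half of a signal with $x[0]\neq0$ and the intensity function determine the second half goes back to Nawab, Quatieri and Lim \cite{NQL}. What is new is that no continuous measurements can save even one real number.

This is a special case of Theorem \ref{thm.polytope}, which computes $\mu$ and $\dot\mu$ for complex signals on $\Z^d$ with a prescribed Newton polytope. The answer depends only on the centrally symmetric Minkowski summands of the polytope. Generic images have no non-trivial ambiguities \cite{Hay}, but the theorem shows that the worst case for square images is essentially as bad as in one dimension.

Topological lower bounds are familiar in phase retrieval with general frames. Heinosaari, Mazzarella and Wolf \cite{HMW} derive them from non-embedding theorems for complex projective space, and exact values are known in special dimensions \cite{CEHV,HK}. Those bounds concern all vectors and give nothing here, because $X$ is an open subset of $\R^{2N+1}$ and $A_x$ already consists of $2N+1$ real numbers. We know of no earlier lower bound on $\mu(X)$ or $\mu(X^\circ)$ that grows with $N$.

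In topological terms, $\mu(X^\circ)$ is the least rank of a trivial vector bundle in which a certain finite covering embeds. Embeddings of coverings were studied by Hansen \cite{Han} and by Duvall and Husch \cite{DH}, and the obstruction coming from pairs of sheets is standard; see \cite{Mel}. Our lower bound uses a two-colored form of the iterated ``epicycle'' manifolds in configuration spaces \cite{BCCLZ}. Prime powers play a similar role in Vassiliev's work on the complexity of finding roots \cite{Vas}. The idea of killing an obstruction on coverings of coprime degrees is taken from \"Ozaydin \cite{Oza}.

\subsection{Notation}
The conjugate reflection is $\dot x[n]=\overline{x[N-n]}$. We use the same letter for a signal and its class modulo phase. Each class has a unique representative with $x[0]>0$, so our lower bounds also cover measurements that are not invariant under a change of phase. All maps are continuous. For a finite set $S\subset\C$ we put $P_S(z)=\prod_{\beta\in S}(z-\beta)$.

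\section{Background on topology}

\subsection{Odd maps}
We write $v\mapsto -v$ for a free involution, and call a map {\em odd} if it commutes with the involutions. The Borsuk--Ulam theorem says that an odd map $S^r\to\R^r$ has a zero and that, for $r\geq1$, an odd map $S^r\to\R^{r+1}\smallsetminus\{0\}$ has odd degree. We need a standard extension.

\begin{Lemma}\label{lem.bu}
Let $M$ be a closed connected smooth $r$-manifold with a smooth free involution. Suppose that there is a smooth odd map $M\to S^r$ of non-zero degree modulo $2$. Then every odd map $M\to\R^r$ has a zero.
\end{Lemma}
\begin{proof}
Let $w\in H^1(M/\pm;\Z/2)$ be the class of the double cover. The induced map $M/\pm\to\RP^r$ has non-zero degree modulo $2$ and pulls the generator back to $w$, so $w^r\neq0$. An odd map to $\R^r\smallsetminus\{0\}$ would show that $w$ is pulled back from $\RP^{r-1}$, and hence that $w^r=0$.
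\end{proof}

\subsection{Configuration spaces}
Let $\Conf_n(\R^m)$ be the space of ordered $n$-tuples of distinct points of $\R^m$, and let $B_n=\Conf_n(\C)/S_n$ be the space of $n$-element subsets of $\C$. Fix a generator $u\in H^{m-1}(S^{m-1};\Z)$ and let $u_{ij}$ be its pullback under $(p_1,\ldots,p_n)\mapsto(p_i-p_j)/|p_i-p_j|$. We use three known facts.

\begin{enumerate}
\item[(C1)] $B_n$ is homotopy equivalent to a finite CW complex of dimension $n-1$ \cite{Sal}. Hence so is each of its finite coverings.
\item[(C2)] For even $m$, the ring $H^*(\Conf_n(\R^m);\Z)$ is torsion free. It is the exterior algebra on the classes $u_{ij}=u_{ji}$ modulo the elements $r_{ijl}=u_{ij}u_{jl}+u_{jl}u_{li}+u_{li}u_{ij}$ \cite{Arn,Coh}.
\item[(C3)] The products $u_{1\sigma(2)}u_{\sigma(2)\sigma(3)}\cdots u_{\sigma(n-1)\sigma(n)}$, where $\sigma$ runs over the stabilizer $S_{n-1}$ of $1$, are a basis of $H^{n-1}(\Conf_n(\C);\Z)$ \cite{Sin}. So this group is a free $\Z[S_{n-1}]$-module of rank one.
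\end{enumerate}

\subsection{The transfer}
A finite covering $p\colon Y'\to Y$ has a transfer homomorphism $\tr$ in cohomology, with any local coefficients on $Y$, and $\tr\circ p^*$ is multiplication by $\deg p$. Thus a class that vanishes on $Y'$ is killed by $\deg p$. The transfer in stable cohomotopy \cite{KP} gives a similar principle for sections of vector bundles.

\begin{Lemma}\label{lem.transfer}
Let $\xi$ be a real vector bundle of rank $r$ over a connected finite CW complex $Y$ of dimension at most $2r-3$. Suppose that $\xi$ acquires a nowhere zero section on each of two finite coverings of coprime degrees. Then $\xi$ has a nowhere zero section.
\end{Lemma}
\begin{proof}
We use the stable cohomotopy Euler class $\gamma(\xi)$. It is natural, and it vanishes if $\xi$ has a nowhere zero section. The converse holds when $\dim Y\leq2r-3$; see \cite[Part II, \S4]{CJ} or \cite{KW}. The class lies in a module over the stable cohomotopy ring $\pi^0_s(Y)$.

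For a finite covering $p$ we have $\tr(p^*\gamma(\xi))=\tau_p\,\gamma(\xi)$, where $\tau_p=\tr(1)\in\pi_s^0(Y)$ restricts to $\deg p$ at a point. If $p_1,p_2$ are the given coverings, then $\tau_{p_1}$ and $\tau_{p_2}$ annihilate $\gamma(\xi)$. Some integer combination of them restricts to $1$ at a point. It is a unit, because the kernel of restriction to a point is nilpotent for a connected finite complex. Hence $\gamma(\xi)=0$.
\end{proof}

\section{Phase retrieval for unramified signals}

\begin{Theorem}[The measurement number of the unramified signals]\label{thm.unramified}
Let $N\geq1$ and let $m$ be the largest power of two with $m\leq N$.

(i) For every continuous $F\colon X^\circ\to\R^{m-1}$ there are distinct $x,y\in X^\circ$ with $A_x=A_y$ and $F(x)=F(y)$. They can be chosen to differ by the reflection of exactly $m$ roots, so that $y\neq\dot x$ if $N>m$.

(ii) There is a continuous $F\colon X^\circ\to\R^m$ such that $x\mapsto(A_x,F(x))$ is injective on $X^\circ$.

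Hence $\mu(X^\circ)=m$, and $\dot\mu(X^\circ)=m$ if $N$ is not a power of two.
\end{Theorem}

\begin{Remark}
If $N\geq4$ is a power of two, the proof of (i) with $m/2$ in place of $m$ gives $\dot\mu(X^\circ)\geq N/2$. We do not determine $\dot\mu(X^\circ)$ in this case.
\end{Remark}

\subsection{The covering of subsets}
Let $D=\{0<|z|<1\}$. Given $t>0$, an $N$-element set $Z\subset D$ and a subset $S\subset Z$, let $x(t,Z,S)$ be the signal with Fourier transform
$$t\prod_{\beta\in S}(\omega-\beta)\prod_{\beta\in Z\smallsetminus S}(1-\overline\beta\omega).$$
Each $x\in X^\circ$ comes from exactly one triple: $S$ is the set of roots of $\hat x$ inside the circle, and $Z\smallsetminus S$ is the reflection of the set of roots outside. Since roots depend continuously on coefficients, this identifies $X^\circ$ with the space of triples.

The intensity function is $t^2\prod_{\beta\in Z}|\omega-\beta|^2$, so knowing it is the same as knowing $(t,Z)$. Conjugate reflection replaces $S$ by $Z\smallsetminus S$. The additional measurements must therefore separate the sheets of the coverings
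$$E_k=\{(Z,S): Z\in B_N,\ S\subset Z,\ |S|=k\}\longrightarrow B_N .$$

\subsection{Pairs of disjoint sets}
Let $C_k$ be the space of ordered pairs $(U,V)$ of disjoint $k$-element subsets of $\C$, with the free involution $(U,V)\mapsto(V,U)$. Two distinct subsets $S,S'\subset Z$ of the same size give a point $(S\smallsetminus S',S'\smallsetminus S)$ of one of these spaces. The polynomial $P_U-P_V$ is non-zero and has degree less than $k$, so it defines an odd map
\begin{equation}\label{eq.difference}
C_k\longrightarrow\C^k\smallsetminus\{0\},\qquad (U,V)\mapsto P_U-P_V .
\end{equation}
When $k$ is a power of two, the dimension of the target cannot be lowered.

\begin{Proposition}\label{prop.lower}
If $k$ is a power of two, then every odd map $C_k\to\R^{2k-1}$ has a zero.
\end{Proposition}
\begin{proof}
We construct a closed connected $(2k-1)$-manifold $M_k$ with a free involution, an odd map $\iota_k\colon M_k\to C_k$, and a smooth odd map $\phi_k\colon M_k\to S^{2k-1}\subset\C^k$ of non-zero degree modulo $2$. Lemma \ref{lem.bu} then gives the result.

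Let $M_1=S^1$, $\iota_1(v)=(\{v\},\{-v\})$ and $\phi_1(v)=v$. This is the family of Example \ref{ex.circle}. Given $M_k$, put
$$M_{2k}=(S^1\times M_k\times M_k)\big/\big((\lambda,v,v')\sim(-\lambda,v',v)\big),$$
with the free involution $[\lambda,v,v']\mapsto[\lambda,-v,-v']$. This is a manifold of dimension $4k-1$. For small $\epsilon>0$ define
\begin{align*}
\iota_{2k}[\lambda,v,v']&=\big(\lambda+\epsilon\,\iota_k(v)\big)\cup\big(-\lambda+\epsilon\,\iota_k(v')\big),\\
\phi_{2k}[\lambda,v,v']&=\tfrac12\big(\phi_k(v)+\phi_k(v'),\ \lambda(\phi_k(v)-\phi_k(v'))\big),
\end{align*}
where the union is taken separately in each member of the pair. Both maps are well defined and odd, and $\phi_{2k}$ has norm one by the parallelogram law.

It remains to compute the degree. Let $L$ be the manifold defined like $M_{2k}$, with $S^{2k-1}$ in place of $M_k$. Then $\phi_{2k}$ is the composite of the map $M_{2k}\to L$ induced by $\phi_k\times\phi_k$, whose degree modulo $2$ is $(\deg\phi_k)^2=1$, with
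$$\psi\colon L\to S^{4k-1},\qquad\psi[\lambda,a,b]=\tfrac12(a+b,\lambda(a-b)).$$
A preimage of $(p,q)$ under $\psi$ has $a=p+\overline\lambda q$ and $b=p-\overline\lambda q$. These are unit vectors exactly when $\operatorname{Re}\langle p,\overline\lambda q\rangle=0$. If $\langle p,q\rangle\neq0$, this equation has two solutions $\pm\lambda$. They give a single point of $L$, which depends smoothly on $(p,q)$. So $\psi$ is a diffeomorphism over a non-empty open set and has degree $1$ modulo $2$.
\end{proof}

The next proposition shows that nothing more is needed for pairs until $k$ reaches the next power of two.

\begin{Proposition}\label{prop.pairs}
Let $m\geq4$ be a power of two and let $1\leq k\leq m-1$. There is an odd map $g_k\colon C_k\to S^{m-1}$ such that $g_k^*u\in H^{m-1}(C_k;\Z)$ is killed by $m/2$.
\end{Proposition}
\begin{proof}
For $k\neq m/2$ we find an odd map to $\R^{m-1}\smallsetminus\{0\}$. After normalization it takes values in an equator of $S^{m-1}$, so $g_k^*u=0$.

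If $k<m/2$ we use \eqref{eq.difference}. If $k=m-1$ we use the resultant $\prod_{a\in U,\,b\in V}(a-b)\in\C\smallsetminus\{0\}$, which is an odd map because $k^2$ is odd.

Suppose that $m/2<k\leq m-2$. An odd map to $\R^{m-1}\smallsetminus\{0\}$ is a nowhere zero section of the rank $m-1$ bundle $\xi=(C_k\times\R^{m-1})/\pm$ over $Y=C_k/\pm$. By (C1), the connected space $Y$ has the homotopy type of a finite complex of dimension $2k-1\leq2(m-1)-3$. The bundle becomes trivial on the double cover $C_k$. Put $k'=k-m/2<m/2$, and consider the covering of $Y$ on which $k'$-element subsets $U'\subset U$ and $V'\subset V$ have been chosen. Its degree is $\binom{k}{m/2}^2$, which is odd by Lucas' theorem. On this covering $P_{U'}-P_{V'}\in\C^{k'}\subset\R^{m-1}$ is a nowhere zero section of $\xi$. Now apply Lemma \ref{lem.transfer}.

Finally let $k=m/2$, and let $g_k$ be the normalization of \eqref{eq.difference}. Pass to the covering of $C_k$ of degree $k$ on which a point $a\in U$ is marked. The polynomials $(1-s)(P_U-P_V)-sP_V(a)$, $0\leq s\leq1$, all take the non-zero value $-P_V(a)$ at $a$. So on this covering $g_k$ is homotopic to a map into the circle of constant polynomials. As $m-1>1$, the class $g_k^*u$ vanishes there, and it is therefore killed by $k$.
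\end{proof}

\subsection{From pairs to measurements}

\begin{Proposition}\label{prop.embed}
Let $m\geq4$ be a power of two, $N\leq2m-1$ and $0\leq k\leq N$. There is a map $h_k\colon E_k\to\R^m$ which is injective on every fiber of $E_k\to B_N$.
\end{Proposition}
\begin{proof}
{\em Step 1. There is a single obstruction.} Let $n=\binom Nk$. The required map is a section of the bundle over $B_N$ associated to $E_k$ with fiber $\Conf_n(\R^m)$. Let
$$\Pi_n=\{(v_{ij})_{i\neq j}: v_{ij}\in S^{m-1},\ v_{ji}=-v_{ij}\}\cong(S^{m-1})^{\binom n2}.$$
Taking the directions of all differences gives an $S_n$-equivariant map $\Conf_n(\R^m)\to\Pi_n$. The associated bundle with fiber $\Pi_n$ has the section
$$s_{S,S'}=g_j(S\smallsetminus S',S'\smallsetminus S),\qquad j=|S\smallsetminus S'| .$$
Proposition \ref{prop.pairs} applies because $2j\leq N\leq2m-1$. We will lift $s$ up to homotopy.

By (C2), the map $H^*(\Pi_n)\to H^*(\Conf_n(\R^m))$ is a surjection of free abelian groups, and is an isomorphism below degree $2m-2$. Its kernel in degree $2m-2$ has one basis element $r_{ijl}$ for each three-element set of indices. The element $r_{ijl}$ is fixed by cyclic permutations of the indices and changes sign under transpositions. The dual of the kernel is thus the group $\Lambda$ of integer functions on cyclically ordered triples that change sign when the order is reversed.

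Both spaces are simply connected. By the relative Hurewicz theorem, the map $\Conf_n(\R^m)\to\Pi_n$ is $(2m-3)$-connected and its relative homotopy group in degree $2m-2$ is $\Lambda$. By (C1), $B_N$ has the homotopy type of a complex of dimension $N-1\leq2m-2$. So the only obstruction to lifting $s$ is the primary one,
$$o\in H^{2m-2}(B_N;\Lambda),$$
where the local coefficients come from the action of $S_N$ on $\Lambda$. If $N\leq2m-2$, this group is zero and the proof is complete. From now on $N=2m-1$.

\medskip
{\em Step 2. The group $H^{N-1}(B_N;\Lambda)$ has no $2$-torsion.} The covering $B'=\Conf_N(\C)/S_{N-1}$ of $B_N$ has odd degree $N$, so pullback to $B'$ is injective on $2$-torsion. Cohomology in the top dimension is a cokernel, and tensor products are right exact. Hence (C1) and (C3) give
$$H^{N-1}(B';\Lambda)\cong H^{N-1}(\Conf_N(\C);\Z)\otimes_{\Z[S_{N-1}]}\Lambda\cong\Lambda,$$
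which is torsion free. It is now enough to prove that a power of two kills $o$.

\medskip
{\em Step 3. Reduction to three sheets.} Let $T\to B_N$ be the covering of cyclically ordered triples of distinct $k$-element subsets of $Z$. Let $\tilde T\to T$ be the $\Z/3$-covering of ordered triples $(S_1,S_2,S_3)$. The inclusion of $\Lambda$ in the group of all integer functions on cyclically ordered triples sends $o$ to a class $o_T\in H^{2m-2}(T;\Z)$. Antisymmetrization sends $o_T$ back to $2o$. So it suffices to kill $o_T$ by a power of two.

Evaluation of an element of $\Lambda$ on a triple is the homomorphism induced by forgetting all other indices. By naturality, $o_T$ is the primary obstruction for the tautological three-sheeted covering of $T$ and the section $(s_{12},s_{23},s_{31})$, where $s_{ij}=s_{S_i,S_j}$. It is therefore the pullback of a universal class in equivariant cohomology,
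$$\kappa\in H^{2m-2}_{\Z/3}\big((S^{m-1})^3;\Z\big).$$
Here $\Z/3$ permutes the factors, and the underlying non-equivariant class of $\kappa$ is $\pm r_{123}$. The transfer $\tr(u_{12}u_{23})$ also has underlying class $r_{123}$.

Now $H^{m-1}((S^{m-1})^3)$ is a free $\Z[\Z/3]$-module, so the term $E_2^{m-1,m-1}$ of the Serre spectral sequence of the Borel construction vanishes. An equivariant class of degree $2m-2$ whose underlying class is zero must then come from $H^{2m-2}(\Z/3;\Z)$. This group is generated by the $(m-1)$-st power of a generator of $H^2(\Z/3;\Z)$. We conclude that
\begin{equation}\label{eq.obstruction}
o_T=\pm\tr(s_{12}^*u\cdot s_{23}^*u)+c\,\chi^{m-1}
\end{equation}
for some integer $c$, where $\chi\in H^2(T;\Z)$ is the characteristic class of $\tilde T\to T$ and $3\chi=0$. By Proposition \ref{prop.pairs}, the first term is killed by $m/2$.

\medskip
{\em Step 4. The class $\chi^{m-1}$ is zero.} Fix a component of $T$. Let $U_i$ be the set of points that belong to $S_i$ and to neither of the other two sets. Let $V_i$ be the set of points that belong to both of the other sets but not to $S_i$. If the pairs $(|U_i|,|V_i|)$, $i=1,2,3$, are not all equal, they single out one of the three orderings. Then $\tilde T\to T$ is trivial on the component and $\chi=0$.

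Otherwise, since the $S_i$ are distinct, one of the families $(U_i)$, $(V_i)$ consists of three disjoint sets of a common size $e\geq1$. Let $3^v$ be the largest power of $3$ dividing $e$, and choose a subset of size $3^v$ in each of the three sets. This defines a covering of degree $\binom e{3^v}^3$, which is prime to $3$ by Lucas' theorem. On it, $\chi$ is pulled back from the space of cyclically ordered triples of disjoint sets of size $3^v$. That space is a finite covering of $B_{3^{v+1}}$.

We have $3^{v+1}\leq N$, and equality is impossible because $N\equiv7\pmod 8$ while powers of $3$ are $1$ or $3$ modulo $8$. By (C1), the class $\chi^{m-1}$, of degree $N-1$, vanishes on our covering. It is killed by $3$ and by a number prime to $3$, so it is zero.

By \eqref{eq.obstruction} we get $(m/2)o_T=0$. Hence $m\,o=0$, and $o=0$ by Step 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm.unramified}}
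\begin{proof}
(i) For $N=1$ take $y=\dot x$. Let $N\geq2$ and $k=m/2$. Choose an open disc $D'\subset D$ and a set $Z_0\subset D\smallsetminus D'$ of $N-m$ points. Using a homeomorphism $\C\cong D'$, regard the points of $C_k$ as pairs of subsets of $D'$. For $(U,V)\in C_k$ put $Z=Z_0\cup U\cup V$. The map
$$(U,V)\mapsto F(x(1,Z,U))-F(x(1,Z,V))\in\R^{2k-1}$$
is odd, so it has a zero by Proposition \ref{prop.lower}. The two signals at this zero have the same intensity function and differ by the reflection of the $m$ roots indexed by $U\cup V$. If $Z_0\neq\emptyset$, then $V\neq Z\smallsetminus U$, so they are not conjugate reflections of each other.

\medskip
(ii) For each $k$ we need a map $h_k\colon E_k\to\R^m$ that is injective on fibers. For $N\geq4$ this is Proposition \ref{prop.embed}. For $N\leq3$ we take $h_0$ and $h_N$ constant. In the remaining cases $m=2$ and $k\in\{1,N-1\}$, and we let $h_k(Z,S)\in\C$ be the unique point of $S$ if $k=1$, and of $Z\smallsetminus S$ otherwise.

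After composing with homeomorphisms of $\R^m$ onto disjoint open balls, we may assume that the maps $h_k$ have disjoint images. Then $F(x(t,Z,S))=h_{|S|}(Z,S)$ is continuous, and together with $Z$ it determines $S$.
\end{proof}

\section{Phase retrieval for all signals with full support}

We now allow repeated roots and roots on the circle. The argument is the same in every dimension, so we consider finitely supported signals on $\Z^d$. In this section we identify a signal with the Laurent polynomial $f=\sum f[n]z^n$. Its intensity function is $ff^*$, where $f^*=\sum\overline{f[n]}z^{-n}$, and its Newton polytope is the convex hull of its support. Norms and inner products refer to coefficient vectors.

For a lattice polytope $\Delta\subset\R^d$, let $X_\Delta$ be the space of complex signals with Newton polytope $\Delta$, modulo phase. Thus $X=X_{[0,N]}$. A lattice polytope $Q$ is a {\em summand} of $\Delta$ if $\Delta=P+Q$ for a lattice polytope $P$. It is {\em symmetric} if $Q=c-Q$ for some $c\in\Z^d$. In that case we write $\dot f=z^cf^*$ for $f$ supported in $Q$.

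The numbers $\mu(X_\Delta)$ and $\dot\mu(X_\Delta)$ are defined as before. If $\Delta$ is not symmetric, no conjugate reflection preserves $X_\Delta$ and we set $\dot\mu=\mu$. Finally, let
$$\nu(Q)=\text{the largest odd integer not exceeding }|Q\cap\Z^d| .$$

\begin{Theorem}[The measurement number of a Newton polytope]\label{thm.polytope}
The number $\mu(X_\Delta)$ is the maximum of $\nu(Q)$ over the symmetric summands $Q$ of $\Delta$ of positive dimension. The number $\dot\mu(X_\Delta)$ is the maximum over those which are not translates of $\Delta$. An empty maximum is zero.
\end{Theorem}

The summands of a box are boxes, so we obtain the following special cases.

\begin{Corollary}\label{cor.oned}
For signals in $\C^{N+1}$ with full support, $\mu(X)=2\lfloor N/2\rfloor+1$ if $N\geq1$, and $\dot\mu(X)=2\lceil N/2\rceil-1$ if $N\geq2$.
\end{Corollary}

\begin{Corollary}
For complex $n\times n$ images with four non-zero corners, $n\geq2$, we have $\dot\mu=n^2-n-1$.
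\end{Corollary}

\begin{Remark}
For a polygon without parallel sides the theorem gives $\mu=0$, a uniqueness result due to Crimmins \cite{Cri}. Our lower bound deforms signals that have a symmetric convolution factor. Such signals were identified as a source of ill-conditioning by Barnett, Epstein, Greengard and Magland \cite{BEGM}.
\end{Remark}

\subsection{The lower bound}

\begin{Proposition}\label{prop.polylower}
Let $\Delta=P+Q$ be a sum of lattice polytopes with $Q$ symmetric of positive dimension, and let $F\colon X_\Delta\to\R^m$ be continuous with $m<\nu(Q)$. Then two distinct points $x,y\in X_\Delta$ have the same intensity function and satisfy $F(x)=F(y)$. If $P$ is not a point, they can be chosen not to be conjugate reflections of each other.
\end{Proposition}
\begin{proof}
Let $Q=c-Q$ and $q=|Q\cap\Z^d|$. The polynomials $f$ supported in $Q$ with $\dot f=f$ form a real inner product space $R$ of dimension $q$. Choose one vertex $v$ from each pair $\{v,c-v\}$ of vertices of $Q$, and put
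$$\alpha_\theta=\sum_v\big(e^{i\theta}z^v+e^{-i\theta}z^{c-v}\big)=\cos\theta\,\alpha_0+\sin\theta\,\alpha_{\pi/2}\in R .$$
The vectors $\alpha_0$ and $\alpha_{\pi/2}$ are orthogonal and have equal length. Let $\Sigma_\theta\cong S^{q-2}$ be the unit sphere in $\alpha_\theta^\perp\subset R$. Fix a polynomial $a$ with Newton polytope $P$ whose vertex coefficients have distinct moduli. For $\gamma\in\Sigma_\theta$ consider
$$x^\pm=a(\alpha_\theta\pm i\gamma).$$

Since $|\gamma[v]|=|\gamma[c-v]|\leq1/\sqrt2$, both signals lie in $X_\Delta$. They have the same intensity function, because $\alpha_\theta-i\gamma$ is the conjugate reflection of $\alpha_\theta+i\gamma$. They are not proportional, because $\alpha_\theta$ and $\gamma$ are linearly independent. If they were conjugate reflections of each other up to phase, then $a^*$ would be a unimodular multiple of a shift of $a$. The choice of $a$ rules this out unless $P$ is a point.

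Suppose that the odd maps $G_\theta(\gamma)=F(x^+)-F(x^-)$ from $\Sigma_\theta$ to $\R^m$ never vanish. The Borsuk--Ulam theorem gives $m\geq q-1$. Since $m<\nu(Q)$, it follows that $q$ is odd and $m=q-1$. Then $G_0\colon S^{q-2}\to\R^{q-1}\smallsetminus\{0\}$ has odd degree.

Let $\rho_\theta$ be the rotation of $R$ through the angle $\theta$ in the plane of $\alpha_0$ and $\alpha_{\pi/2}$. It carries $\Sigma_0$ to $\Sigma_\theta$, and $\rho_\pi$ acts on $\Sigma_0=\Sigma_\pi$ as a reflection. Since $\alpha_\pi=-\alpha_0$ and $F$ ignores a global sign, $G_\pi=-G_0$. Thus $G_\theta\circ\rho_\theta$ is a homotopy from $G_0$ to $-G_0\circ\rho_\pi$, and
$$\deg G_0=(-1)^{q-1}(-1)\deg G_0=-\deg G_0 .$$
This contradicts the fact that the degree is odd.
\end{proof}

\begin{Remark}
When $Q=\Delta=[0,N]$ and $a=1$, the sphere $\Sigma_\theta$ may be given any radius $r<\sqrt2=\|\alpha_\theta\|_2$. The normalized inner product of $x^+$ and $x^-$ is then $(2-r^2)/(2+r^2)$. So with fewer than $2\lfloor N/2\rfloor+1$ continuous measurements, there are signals with identical data that are as close to orthogonal as we please.
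\end{Remark}

\subsection{The upper bound}
We use the well-known description of ambiguities by convolution \cite{Hay,BP15,Edi} in the following form.

\begin{Lemma}\label{lem.factor}
Suppose that $x$ and $y$ have Newton polytope $\Delta$ and $xx^*=yy^*$. Then $x=ab$ and $y=\lambda a\dot b$, where $|\lambda|=1$ and the Newton polytope of $b$ is a symmetric summand of $\Delta$.
\end{Lemma}
\begin{proof}
Write $x=ab$ and $y=ab'$ with $b,b'$ coprime in the ring of Laurent polynomials. From $bb^*=b'b'^*$ we see that $b'$ divides $b^*$ and $b$ divides $b'^*$. Hence $b'=\lambda z^cb^*$, and $|\lambda|=1$. If $P,Q$ are the Newton polytopes of $a,b$, then $P+Q=\Delta=P+(c-Q)$. Cancellation gives $Q=c-Q$.
\end{proof}

\begin{Proposition}\label{prop.polyupper}
For every $h\geq0$ there is a continuous $F\colon X_\Delta\to\R^{2h+1}$ with the following property. Suppose that $x=ab$ and $y=\lambda a\dot b$ are distinct points of $X_\Delta$ as in Lemma \ref{lem.factor}, and that the Newton polytope $Q$ of $b$ satisfies $\nu(Q)\leq2h+1$. Then $F(x)\neq F(y)$.
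\end{Proposition}
\begin{proof}
Choose a linear function $w\colon\Z^d\to\Z$ which is injective on $\Delta\cap\Z^d$. Translate $\Delta$ and each of its summands so that the minimum of $w$ is attained at the origin. The summands are then contained in $\Delta$, and there are finitely many of them. For a symmetric summand $Q=c-Q$ put
$$H_Q=\{n\in Q\cap\Z^d: 0<w(n)\leq w(c)/2\}.$$
Pairing $n$ with $c-n$ shows that $2|H_Q|+1=\nu(Q)$.

A generic linear map $L\colon\C^{\Delta\cap\Z^d}\to\C^h$ is injective on each of the coordinate subspaces $\C^{H_Q}$ with $|H_Q|\leq h$. Fix such a map. There is a constant $0<\eta\leq1$ such that, for all these $Q$,
\begin{equation}\label{eq.open}
0\neq f'\in\C^{H_Q}\quad\text{and}\quad\|f-f'\|_1\leq\eta\|f'\|_1\qquad\Longrightarrow\qquad Lf\neq0 .
\end{equation}
By compactness there is also a constant $K\geq1$ with $\|a\|_1\|b\|_1\leq K\|ab\|_2$ for all $a,b$ supported in $\Delta$. For $\tau>0$ let $D_\tau$ be the ring automorphism $z^n\mapsto\tau^{w(n)}z^n$. Represent each point of $X_\Delta$ by the signal with $x[0]>0$, and define
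$$F(x)=\big(x[0],\,L(D_{\tau(x)}x)\big)\in\R\times\C^h,\qquad\tau(x)=\frac{\eta\,x[0]}{3K\|x\|_2}.$$

Let $x,y$ be as in the statement, and suppose that $x[0]=y[0]$. Since $\|x\|_2=\|y\|_2$, the two signals have the same value $\tau<1$. Moving a scalar and a monomial from one factor to the other, we may assume that the Newton polytopes of $a$ and $b$ are positioned as above and that $a[0]=1$. Then $b[0]=x[0]$. Hence $1\leq\|a\|_1\leq K\|x\|_2/x[0]$, and $\tau\|a\|_1\leq\eta/3$.

We have $x-y=ag$ with $g=b-\lambda\dot b\neq0$. This polynomial satisfies $g[0]=0$ and $\dot g=-\overline\lambda g$, so $|g[n]|=|g[c-n]|$ for all $n$. Write $D_\tau g=g'+g''$, where $g'$ is the part supported in $H_Q$. Each exponent $n$ occurring in $g''$ has $c-n\in H_Q$ and $w(n)\geq w(c-n)+1$. Therefore $\|g''\|_1\leq\tau\|g'\|_1$, and in particular $g'\neq0$. Also $\|D_\tau a-1\|_1\leq\tau\|a\|_1$. It follows that
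$$\|D_\tau(ag)-g'\|_1=\|g''+(D_\tau a-1)(g'+g'')\|_1\leq3\tau\|a\|_1\|g'\|_1\leq\eta\|g'\|_1 .$$
By \eqref{eq.open}, $L(D_\tau x)\neq L(D_\tau y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.polytope}]
The lower bounds are Proposition \ref{prop.polylower}. For the upper bounds, factor a pair with equal intensity as in Lemma \ref{lem.factor}. If $Q$ is a point, then $y=x$ in $X_\Delta$. If $Q$ is a translate of $\Delta$, then $a$ is a monomial and $y=\dot x$ in $X_\Delta$. So every pair that has to be separated comes from one of the summands listed in the theorem. If there are none, no measurement is needed. Otherwise apply Proposition \ref{prop.polyupper} with $2h+1$ equal to the maximum.
\end{proof}

\begin{Remark}
In one dimension the rescaling is unnecessary. If $x[0]=y[0]$, the first non-zero entry of $x-y=ag$ has its index in $H_Q\subset[1,N/2]$. So the quadratic measurements $|x[0]|^2$ and $\overline{x[0]}x[n]$, $1\leq n\leq\lfloor N/2\rfloor$, attain $\mu(X)$. This is the scheme of \cite{NQL}, and Corollary \ref{cor.oned} shows that it is optimal both among quadratic and among continuous measurements. If only measurements of the form $|\langle x,v\rangle|^2$ are allowed, our lower bounds still hold, but we do not know the exact number.
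\end{Remark}

\end{document}
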